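\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\ra}{\rightarrow}
\newcommand{\eqb}{=_{\beta}}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\Nat}{\mathit{Nat}}
\newcommand{\Prod}{\mathit{Prod}}
\newcommand{\Low}{\mathit{Low}}
\newcommand{\stm}[1]{\par\vspace{8pt}\noindent{\bf #1}}
\newcommand{\prf}{\par\noindent{\bf Proof:} }

\begin{document}

\begin{center}
{\Large\bf The Undecidability of Unification in All Calculi with a Zero and an
Acyclic Successor,\\ with an Application to Pattern Matching}\\[20pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We consider arbitrary extensions of simply typed $\lambda$-calculus by types,
constants and equations, models included. We prove that higher order
unification is undecidable in every such calculus in which some inhabited type
carries a function without periodic point. It is also undecidable in every
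calculus presented by $\beta$-reduction and rules headed by constants that are
together confluent, and in every consistent extension of system $T$ or system
$F$. Pattern matching is undecidable in every calculus having a subtraction
($x - x = 0$ and $x - 0 = x$) that distinguishes the Church naturals of some
type. These results assume neither normalization nor any knowledge of the form
of the solutions. The unknown has a fixed type, in general of high order.

\section*{Introduction}

Hilbert's tenth problem becomes decidable when more solutions are allowed, for
instance all real numbers \cite{Tarski}. One may ask whether the same can
happen to equations between typed $\lambda$-terms. Could a richer calculus, or
a well chosen infinite model, have a decidable unification or matching problem?

The classical proofs do not answer this question. The undecidability of
unification \cite{Huet,Lucchesi,Goldfarb}, and that of pattern matching in
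systems $F$ and $T$ \cite{Dowek}, are proved by reading a word or a number off
the normal form of an arbitrary solution. Dowek \cite{Dowek} isolates this step
as a hypothesis. He shows that matching is undecidable when the primitive
recursive functions are {\it fairly} represented, which requires a term that
recognizes the numerals among all the terms of type $\Nat$. Such a property may
be lost when constants and equations are added, or when one passes to a model.

We give a proof that never inspects the solution. We build problems with one
unknown $H$, of the form
$$H \circ F = F \circ H \qquad\qquad P \circ H = Q \circ H$$
where $F$, $P$ and $Q$ are simply typed $\lambda$-terms without constants. No
algorithm separates those that have a solution in the pure calculus from those
whose solutions, wherever they live, give a periodic point to every function on
the base type. So unification is undecidable in any calculus with a zero and a
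successor without cycles. The same problems cover confluent extensions, whether
they normalize or not, and the consistent extensions of $T$ and $F$. Some
hypothesis is needed, since unification is decidable in the hierarchy of all
functions over a finite set.

A variant of the construction applies to pattern matching. In the presence of a
subtraction, both fairness and primitive recursion can be dropped: if matching
is decidable then, over every type, two distinct Church naturals are
indistinguishable by this subtraction. We also show that, when the numerals are
fair and can be used to iterate, one predicate that is not ultimately periodic
can replace the primitive recursive functions.

\vspace{8pt}

The use of inseparable sets goes back to Rosser and Kleene
\cite{Rosser,Kleene}. The inseparability theorems of Trakhtenbrot
\cite{Trakhtenbrot} and Gurevich \cite{Gurevich} use finite structures as
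witnesses. Gurevich's gives another route to the undecidability of unification
when arbitrarily large finite tables can be programmed, which is case (c) of
our theorem. The other cases assume no test of any kind. The solvability of
equations in models of simply typed $\lambda$-calculus was studied by Statman
\cite{Statman}. Three devices used below have appeared in work on equivalence
problems. Testing $X \neq 0$ by the vanishing of $\prod_{j=1}^{M}(X-j)$, and
carrying a weight that stays null once it has vanished, are due to Boiret,
Pi\'orkowski and Schmude \cite{BPS}. Xiao and Sun \cite{XiaoSun} implement
them with pairs of Church naturals to prove that the equivalence of higher
order recursion schemes is undecidable. What we add is the way of turning such
computations into equations that constrain an unknown in every extension.
Matching in the pure calculus is the subject of \cite{Loader,Stirling}, on
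which nothing here depends.

\section{Calculi}

\stm{Definition:} Calculus

A {\it calculus} is given by a set of base types, a set of typed constants, and
an equivalence relation $\equiv$ between the closed simply typed
$\lambda$-terms built from them. This relation relates only terms of the same
type, contains $\beta$-conversion $\eqb$, and is compatible with application.
We do not require the rule $\eta$, nor that $\equiv$ be decidable or even
recursively enumerable.

For open terms, we say that $t \equiv u$ holds {\it in the variables}
$\vec{x}$ when $\lambda \vec{x}.t \equiv \lambda \vec{x}.u$. Such an identity
may be instantiated and used inside any term, even under binders. Indeed a
closed term $C[t[\vec{x} \leftarrow \vec{v}]]$ is $\beta$-convertible to
$(\lambda w.C[w~\vec{v}])~(\lambda \vec{x}.t)$.

\stm{Remark:} The terms of system $T$, of system $F$, or of a dependent type
theory, taken in a fixed context, form a calculus: the types other than non
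dependent arrows are taken as base types, and all the terms as constants. A
Henkin model forms a calculus, with a constant for each element. So does a
cartesian closed category, with a constant for each global point.

\stm{Definition:} Problems

A {\it unification problem} is a finite set of equations $a = b$ between terms
of the same type. Their free variables are the {\it unknowns}. It is a
{\it matching problem} when the right-hand sides are closed. A {\it solution}
is a substitution $\theta$ of closed terms for the unknowns such that
$a\theta \equiv b\theta$ for each equation.

\stm{Definition:} Pure Terms

A type, a term or a problem is {\it pure} when it uses a single base type $o$
and no constant. Given a type $B$ of a calculus, we read it in this calculus
{\it over $B$} by replacing $o$ by $B$. We keep the same names for the types
and terms so obtained.

\stm{Remark:} Each undecidability statement below concerns a computable
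sequence of problems written with finitely many fixed types and closed terms of
the calculus. It is therefore meaningful for uncountable calculi too.

\section{Inseparable Sets in Simply Typed $\lambda$-calculus}

In this section all the terms are pure.

\stm{Definition:} Naturals and Integers

For a type $A$, let $N_{A} = (A \ra A) \ra A \ra A$. The {\it Church naturals}
of type $N_{A}$ are the terms $\lambda f z.f^{n}\,z$. The operations
$$x + y = \lambda f z.x~f~(y~f~z) \qquad\qquad
  x \times y = \lambda f z.x~(y~f)~z$$
represent addition and multiplication. Thus every polynomial with natural
coefficients is represented on $N_{A}$. We let
$$N = N_{o} \qquad Z = (N \ra N \ra N) \ra N \qquad K = N \ra Z \qquad
  L = N_{K}$$
and write $\ov{n}$ for the Church naturals of type $N$ and $\wh{n}$ for those
of type $L$.

For $p$ and $q$ of type $N$, let $\langle p,q \rangle = \lambda y.y~p~q$, of
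type $Z$. For $r$ of type $Z$, let $r_{1} = r~(\lambda p q.p)$ and
$r_{2} = r~(\lambda p q.q)$. A term that is $\beta$-convertible to
$\langle \ov{m},\ov{n} \rangle$ {\it denotes} the integer $m-n$. If $r$ and $s$
denote integers, their product is denoted by
$$r \otimes s = \langle r_{1} \times s_{1} + r_{2} \times s_{2},~
                        r_{1} \times s_{2} + r_{2} \times s_{1} \rangle$$

\stm{Proposition:} Let $R(n,a_{1},...,a_{r})$ be a polynomial with integer
coefficients, $r \geq 1$, and $M(n)$ a polynomial with natural coefficients.
Let
$$S = \{n~|~\exists a_{1},...,a_{r} < M(n)~~R(n,a_{1},...,a_{r}) = 0\}$$
From $R$ and $M$ one can compute closed terms $\alpha,\alpha':L \ra N$ such
that, for every $n$, there are natural numbers $\alpha_{n} \geq \alpha'_{n}$
with
$$\alpha~\wh{n} \eqb \ov{\alpha_{n}} \qquad\quad
  \alpha'~\wh{n} \eqb \ov{\alpha'_{n}} \qquad\quad
  \alpha_{n} = \alpha'_{n} \Leftrightarrow n \in S$$

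\prf With $x:L$, $\varphi,\psi:K$ and $i:N$, define
\begin{align*}
\Low &= \lambda x.\big(x~(\lambda \psi i.\psi~(i+\ov{1}))~
         (\lambda i.\langle i,i \rangle)~\ov{0}\big)_{1}\\
\Prod &= \lambda x \varphi.x~
         (\lambda \psi i.(\varphi~i) \otimes (\psi~(i+\ov{1})))~
         (\lambda i.\langle \ov{1},\ov{0} \rangle)~\ov{0}
\end{align*}
Then $\Low~\wh{n} \eqb \ov{n}$ and
$$\Prod~\wh{n}~\varphi \eqb (\varphi~\ov{0}) \otimes (\cdots \otimes
  ((\varphi~\ov{n-1}) \otimes \langle \ov{1},\ov{0} \rangle))$$
Write $R^{2} = R^{+} - R^{-}$, where $R^{+}$ and $R^{-}$ have natural
coefficients. Represent these two polynomials on $N$, and $M$ on $L$. Let
\begin{align*}
t = \lambda x.\Prod~(M~x)~\big(\lambda a_{1}.~...~&\Prod~(M~x)~
  (\lambda a_{r}.\\
  &\langle R^{+}~(\Low~x)~\vec{a},~R^{-}~(\Low~x)~\vec{a} \rangle)~...\big)
\end{align*}
The term $t~\wh{n}$ denotes the product of the numbers $R(n,\vec{a})^{2}$ for
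$a_{1},...,a_{r} < M(n)$. This product is nonnegative, and it is null exactly
when $n \in S$. We take $\alpha = \lambda x.(t~x)_{1}$ and
$\alpha' = \lambda x.(t~x)_{2}$.

\vspace{8pt}

We use two classical theorems. First, there are disjoint recursively enumerable
sets $U_{0}$ and $U_{1}$ such that no recursive set contains $U_{0}$ and is
disjoint from $U_{1}$ \cite{Kleene}. We fix such a pair. Second, every
recursively enumerable set has the form
$\{e~|~\exists \vec{a} \in \mathbb{N}^{r}~~P(e,\vec{a}) = 0\}$ for some
polynomial $P$ with integer coefficients \cite{Davis}.

\stm{Proposition:} The Four Sequences

From a natural number $e$ one can compute closed terms
$\alpha,\alpha',\delta,\delta':L \ra N$ that send $\wh{n}$ to the Church
naturals representing numbers $\alpha_{n} \geq \alpha'_{n}$ and
$\delta_{n} \geq \delta'_{n}$, with the following properties.
\begin{itemize}
\item We have $e \in U_{1}$ if and only if $\delta_{n} > \delta'_{n}$ for some
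$n$.
\item If $e \in U_{0} \cup U_{1}$, there is a number $k$, called the
{\it stopping time}, such that
$$\alpha_{i} > \alpha'_{i} \mbox{ and } \delta_{i} = \delta'_{i}
  \mbox{ for all } i < k, \qquad\qquad \alpha_{k} = \alpha'_{k}$$
Moreover $\delta_{k} = \delta'_{k}$ if $e \in U_{0}$, and
$\delta_{k} > \delta'_{k}$ if $e \in U_{1}$.
\end{itemize}

\prf Let $P_{0}$ and $P_{1}$ be polynomials defining $U_{0}$ and $U_{1}$, with
the same number $r \geq 2$ of unknowns. Iterating Cantor's pairing function
gives a bijection $C:\mathbb{N}^{r} \ra \mathbb{N}$, which is a polynomial with
rational coefficients and satisfies $a_{i} \leq C(\vec{a})$. Let $c$ be a
common denominator of its coefficients. We say that $n$ {\it accepts} when
$P_{0}(e,C^{-1}(n)) = 0$, and that $n$ {\it rejects} when
$P_{1}(e,C^{-1}(n)) = 0$.

The number $n$ accepts or rejects if and only if there are
$a_{1},...,a_{r} < n+1$ such that
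$$(c\,C(\vec{a}) - c\,n)^{2} + (P_{0}(e,\vec{a})\,P_{1}(e,\vec{a}))^{2} = 0$$
Let $\alpha$ and $\alpha'$ be given by the previous proposition for this set.

Let $P_{1}^{*}$ be obtained from $P_{1}$ by taking the absolute values of the
coefficients. The number $n$ does {\it not} reject if and only if there are
$a_{1},...,a_{r},d < n + 1 + P_{1}^{*}(e,n,...,n)^{2}$ such that
$$(c\,C(\vec{a}) - c\,n)^{2} + (P_{1}(e,\vec{a})^{2} - d - 1)^{2} = 0$$
Let $\delta$ and $\delta'$ be given by the previous proposition for this set.
Then $\delta_{n} > \delta'_{n}$ if and only if $n$ rejects, which gives the
first property.

If $e \in U_{0} \cup U_{1}$, let $k$ be the least number that accepts or
rejects. Since $U_{0}$ and $U_{1}$ are disjoint, no number rejects when
$e \in U_{0}$, and no number accepts when $e \in U_{1}$. So $k$ rejects exactly
when $e \in U_{1}$, which gives the second property.

\section{The Undecidability of Unification}

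\stm{Definition:} Absorbing Type

For a word $w = l_{0}...l_{r}$ on two letters $f$ and $g$, we write $w(t)$ for
the term $l_{0}~(...~(l_{r}~t)...)$. A {\it fork} is a pair of words of the
form
$$w = u\,f^{m}\,g \qquad\qquad w' = u\,f^{n}\,g \qquad\qquad (m > n)$$
The two words of a fork contain different numbers of $f$. Moreover, at the
position $|u|+n$, counted from $0$, the first has an $f$ and the second a $g$.

Let $W = (o \ra o) \ra (o \ra o) \ra o \ra o$. A type $B$ of a calculus
{\it absorbs} the fork $(w,w')$ if there is a closed term $J$, of type $W$ over
$B$, such that
\begin{equation}\label{abs}
w(J~f~g~z) \equiv w'(J~f~g~z)
\end{equation}
in the variables $f$, $g$ and $z$. It is {\it absorbing} if it absorbs some
fork.

\stm{Definition:} The Problem ${\cal E}_{e}$

For $n:N$ and $t:W$, let $n :: t = \lambda f g z.n~f~(g~(t~f~g~z))$. This
operation associates to the right. Let $D = L \ra N \ra N \ra W$. With the four
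terms computed from $e$, we define $F:D \ra D$ by
\begin{align*}
F = \lambda h x p q.~&(p \times \delta\,x + q \times \delta'\,x) ::\\
 &\big(h~(x+\wh{1})~(p \times \alpha\,x + q \times \alpha'\,x)~
                    (q \times \alpha\,x + p \times \alpha'\,x)\big)
\end{align*}
The pure problem ${\cal E}_{e}$ has one unknown $H:D \ra D$ and two equations:
\begin{align}
\lambda h.H~(F~h) &= \lambda h.F~(H~h) \label{com}\\
\lambda h.H~h~\wh{0}~\ov{1}~\ov{0} &= \lambda h.H~h~\wh{0}~\ov{0}~\ov{1}
\label{swap}
\end{align}

\stm{Theorem:} Inseparability

If $e \in U_{0}$, the problem ${\cal E}_{e}$ has a pure solution modulo
$\beta$, hence a solution over every type of every calculus. If $e \in U_{1}$,
there is a fork, depending only on $e$, which is absorbed by every type of
every calculus over which ${\cal E}_{e}$ has a solution.

\prf Let $e \in U_{0} \cup U_{1}$ and let $k$ be the stopping time. We define
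natural numbers by $p_{0} = 1$, $q_{0} = 0$ and
\begin{align*}
p_{i+1} &= p_{i}\alpha_{i} + q_{i}\alpha'_{i} &
m_{i} &= p_{i}\delta_{i} + q_{i}\delta'_{i}\\
q_{i+1} &= q_{i}\alpha_{i} + p_{i}\alpha'_{i} &
n_{i} &= q_{i}\delta_{i} + p_{i}\delta'_{i}
\end{align*}
They satisfy
$$p_{i+1} - q_{i+1} = (p_{i} - q_{i})(\alpha_{i} - \alpha'_{i}) \qquad\quad
  m_{i} - n_{i} = (p_{i} - q_{i})(\delta_{i} - \delta'_{i})$$
Hence $p_{k} > q_{k}$, $p_{k+1} = q_{k+1}$, and $m_{i} = n_{i}$ for $i < k$.
Moreover $m_{k} = n_{k}$ if $e \in U_{0}$, and $m_{k} > n_{k}$ if
$e \in U_{1}$.

For a variable $h$, the definition of $F$ gives
\begin{align*}
F~h~\wh{i}~\ov{p_{i}}~\ov{q_{i}} &\eqb
   \ov{m_{i}} :: (h~\wh{i+1}~\ov{p_{i+1}}~\ov{q_{i+1}})\\
F~h~\wh{i}~\ov{q_{i}}~\ov{p_{i}} &\eqb
   \ov{n_{i}} :: (h~\wh{i+1}~\ov{q_{i+1}}~\ov{p_{i+1}})
\end{align*}
We iterate, and write $p$ for the common value of $p_{k+1}$ and $q_{k+1}$:
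\begin{align}
(F^{k+1}~h)~\wh{0}~\ov{1}~\ov{0} &\eqb
  \ov{m_{0}} :: \cdots :: \ov{m_{k}} :: (h~\wh{k+1}~\ov{p}~\ov{p})
  \label{left}\\
(F^{k+1}~h)~\wh{0}~\ov{0}~\ov{1} &\eqb
  \ov{n_{0}} :: \cdots :: \ov{n_{k}} :: (h~\wh{k+1}~\ov{p}~\ov{p})
  \label{right}
\end{align}
Note that $h$ receives the same arguments in these two terms.

Suppose $e \in U_{0}$. The term $\lambda h.F^{k+1}~h$ satisfies (\ref{com}). It
also satisfies (\ref{swap}), because the right-hand sides of (\ref{left}) and
(\ref{right}) coincide.

Suppose $e \in U_{1}$. The words $w = f^{m_{0}}g\,...\,f^{m_{k}}g$ and
$w' = f^{n_{0}}g\,...\,f^{n_{k}}g$ form a fork. Let $H$ be any solution, over a
type $B$ of any calculus, and let $h_{0} = \lambda x p q f g z.z$, a closed
term of type $D$. Using (\ref{com}) $k+1$ times, we get
$$H~(F^{k+1}~h_{0}) \equiv F^{k+1}~(H~h_{0})$$
Applying the two sides of (\ref{swap}) to $F^{k+1}~h_{0}$ therefore gives
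$$(F^{k+1}~(H~h_{0}))~\wh{0}~\ov{1}~\ov{0} \equiv
  (F^{k+1}~(H~h_{0}))~\wh{0}~\ov{0}~\ov{1}$$
Let $J = H~h_{0}~\wh{k+1}~\ov{p}~\ov{p}$. By (\ref{left}) and (\ref{right}),
$$\ov{m_{0}} :: \cdots :: \ov{m_{k}} :: J \equiv
  \ov{n_{0}} :: \cdots :: \ov{n_{k}} :: J$$
Up to $\beta$-conversion, this is the identity (\ref{abs}).

\stm{Theorem:} Unification

Let $B$ be a type of a calculus. If $B$ is not absorbing, no algorithm decides
whether a pure problem with one unknown of type $D \ra D$ has a solution over
$B$. Such a type exists in each of the following cases.
\begin{itemize}
\item[(a)] There are closed terms $z:B$ and $s:B \ra B$ such that
$s^{d}~t \not\equiv t$ for every closed $t:B$ and every $d \geq 1$.
\item[(b)] The relation $\equiv$ is the conversion of a reduction which is
confluent on all terms, open or closed, and is generated by $\beta$, possibly
$\eta$, and rules whose left-hand sides are headed by constants.
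\item[(c)] There are types $A$ and $G$ with the following properties. The terms
$\lambda x y.x$ and $\lambda x y.y$ of type $G \ra G \ra G$ are not equivalent.
For every $j$, there are closed terms $a_{0},...,a_{j}:A$ and
$c:A \ra G \ra \cdots \ra G$ such that
$c~a_{i} \equiv \lambda x_{0}...x_{j}.x_{i}$ for all $i \leq j$.
\end{itemize}

\prf By the previous theorem, the set of the numbers $e$ such that
${\cal E}_{e}$ has a solution over $B$ contains $U_{0}$ and is disjoint from
$U_{1}$. So it is not recursive. In each of the three cases, we now choose $B$
and derive a contradiction from (\ref{abs}).

(a) Instantiate $f$ by $s$, $g$ by $\lambda y.y$, and $z$ by the given term. We
obtain $s^{m}~t \equiv s^{n}~t$ for a closed term $t$ and some $m > n$. Then
$t' = s^{n}~t$ satisfies $s^{m-n}~t' \equiv t'$, against the hypothesis.

(b) Let $B$ be any type, and let $t = J~f~g~z$ where $f$, $g$ and $z$ are
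variables. The terms $w(t)$ and $w'(t)$ are convertible, so they have a common
reduct. A term headed by a variable is not a redex. Hence this reduct has both
the form $w(t_{1})$ and the form $w'(t_{2})$. This is impossible, since $w$ and
$w'$ have different letters at some position.

(c) Let $B = A \ra G \ra G \ra G$. Let $j$ be a position at which $w$ has an
$f$ and $w'$ a $g$, and take $a_{0},...,a_{j}$ and $c$ for this $j$.
Instantiate $z$ by $\lambda a x y.x$, and $f$ and $g$ by
\begin{align*}
f &= \lambda \varphi a x y.c~a~(\varphi~a_{1}~x~y)~...~(\varphi~a_{j}~x~y)~x\\
g &= \lambda \varphi a x y.c~a~(\varphi~a_{1}~x~y)~...~(\varphi~a_{j}~x~y)~y
\end{align*}
Let $t:B$ be any closed term. We have $f~t~a_{j} \equiv \lambda x y.x$ and
$g~t~a_{j} \equiv \lambda x y.y$. For $i < j$ we have
$$f~t~a_{i} \equiv g~t~a_{i} \equiv \lambda x y.t~a_{i+1}~x~y$$
By descending induction from the position $j$ to the position $0$, it follows
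that $w(t)~a_{0} \equiv \lambda x y.x$ and $w'(t)~a_{0} \equiv \lambda x y.y$.
Thus (\ref{abs}) identifies these two terms, against the hypothesis.

\stm{Remark:} Case (a) covers every Henkin model whose base type is
$\mathbb{N}$, $\mathbb{R}$ or $\mathbb{C}$ and which contains $x \mapsto x+1$,
whatever other functions it contains. Case (b) allows fixed point operators,
and therefore calculi in which every function has a periodic point.

\stm{Remark:} In \cite{Dowek} a solution may use the variables of an arbitrary
context. Each context gives a calculus. If $B$ is not absorbing in any of them,
the same proof shows that solvability in some context is undecidable. This
proviso always holds in case (b), since the variables of the context are just
constants without rules.

\stm{Corollary:} Consider any extension of system $T$ or of system $F$ in which
the numerals $0$ and $1$ of type $\Nat$ are not equivalent. In this extension,
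unification with one unknown of type $\Nat$ is undecidable.

\prf Case (c) holds with $A = G = \Nat$. The terms $a_{i}$ are the numerals,
and $c$ is built from the predecessor and the conditional on zero. In
${\cal E}_{e}$, read over the type $B$ of that case, replace $H$ by the term
$\lambda h.x~D~h~F$ in system $F$, and by $\lambda h.R_{D}~h~(\lambda y.F)~x$
in system $T$. Here $x:\Nat$ is the new unknown, and the notations are those of
\cite{Dowek}. If $e \in U_{0}$, the numeral $k+1$ is a solution. If
$e \in U_{1}$ there is none, since it would give a solution of ${\cal E}_{e}$.

\stm{Corollary:} No algorithm decides whether a pure problem has a solution in
the hierarchy of all functions over every nonempty finite set.

\prf If $e \in U_{0}$, the problem ${\cal E}_{e}$ has a solution in each of
these hierarchies. If $e \in U_{1}$, let $(w,w')$ be its fork, and take as base
set the words of length at most $|w|$. Let $f$ and $g$ add their letter on the
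left of a word, and then keep at most the first $|w|$ letters. For every $t$,
the word $w(t)$ begins with $w$ and the word $w'(t)$ begins with $w'$. So the
fork is not absorbed, and ${\cal E}_{e}$ has no solution in this hierarchy.

\section{The Undecidability of Pattern Matching}

\stm{Definition:} Subtraction

A {\it subtraction} in a calculus is a type $G$ with closed terms $0:G$ and
$-:G \ra G \ra G$ such that, in the variable $x$,
$$x - x \equiv 0 \qquad\qquad x - 0 \equiv x$$
Two closed terms $a$ and $b$ of any type $A$ are {\it indistinguishable},
written $a \approx b$, when $\varphi~a - \varphi~b \equiv 0$ holds in the
variable $\varphi:A \ra G$.

\stm{Proposition:} The relation $\approx$ is an equivalence relation which
contains $\equiv$ and is compatible with application. It thus defines a
calculus. Moreover, if $t$ has type $G$ and
$\lambda y.t \approx \lambda y.0$, then $\lambda y.t \equiv \lambda y.0$.

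\prf The first law shows that $\approx$ contains $\equiv$. Suppose
$a \approx b$, and let $\psi$ be a variable. Instantiating $\varphi$ by
$\lambda x.\psi~b - \psi~x$ gives
$$(\psi~b - \psi~a) - (\psi~b - \psi~b) \equiv 0$$
so $b \approx a$ by the two laws. Instantiating $\varphi$ by
$\lambda x.\psi~x - \psi~c$ gives
$$(\psi~a - \psi~c) - (\psi~b - \psi~c) \equiv 0$$
so $b \approx c$ implies $a \approx c$. Instantiating $\varphi$ by
$\lambda x.\psi~(x~c)$, or by $\lambda x.\psi~(c~x)$, gives the compatibility
with application. For the last claim, we instantiate $\varphi$ by
$\lambda x.x~y$ and obtain $t - 0 \equiv 0$ in the variable $y$.

\vspace{8pt}

Solving $a = b$ modulo $\approx$ is, by definition, solving the matching
equation
$$\lambda \varphi.\varphi~a - \varphi~b = \lambda \varphi.0$$
modulo $\equiv$. We could therefore apply the previous section to the calculus
defined by $\approx$. We obtain more by using the subtraction a second time, to
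eliminate the term $J$.

\stm{Theorem:} Pattern Matching

Consider a calculus with a subtraction. Suppose that there is a type $B$ such
that the Church naturals of type $N_{B}$ satisfy $\ov{m} \not\approx \ov{n}$
for all $m > n$. Then no algorithm decides whether a matching problem has a
solution, even for problems with one unknown of a fixed type.

\prf We read the pure terms over $B$. Let $V = N \ra G$ and
$E = L \ra V \ra G \ra G$. With the four terms computed from $e$, we define
$0_{V}:V$, $\Delta:N \ra N \ra V \ra V$, $h_{0}:E$ and $F':E \ra E$ by
\begin{align*}
0_{V} &= \lambda y.0\\
\Delta &= \lambda m n v y.v~(m+y) - v~(n+y)\\
h_{0} &= \lambda x v c.c\\
F' &= \lambda h x v c.h~(x+\wh{1})~(\Delta~(\alpha\,x)~(\alpha'\,x)~v)~
      (c - \Delta~(\delta\,x)~(\delta'\,x)~v~\ov{0})
\end{align*}
Consider the following equations in the unknown $H:E \ra E$.
\begin{align}
\lambda h.H~(F'~h) &= \lambda h.F'~(H~h) \label{m1}\\
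\lambda h v c.H~h~\wh{0}~v~c &= \lambda h v c.H~h~\wh{0}~0_{V}~c \label{m2}\\
\lambda x c.H~h_{0}~x~0_{V}~c &= \lambda x c.c \label{m3}
\end{align}
We show that they have a solution modulo $\approx$ if $e \in U_{0}$, and none
if $e \in U_{1}$. Since solving them modulo $\approx$ is a matching problem,
this proves the theorem.

Let $e \in U_{0} \cup U_{1}$ and let $k$ be the stopping time. The first law of
subtraction gives $\Delta~m~m~v \equiv 0_{V}$ and
$\Delta~m~n~0_{V} \equiv 0_{V}$, in the variables $m$, $n$ and $v$. With the
second law we get, in the variables $h$, $x$ and $c$,
\begin{equation}\label{idle}
F'~h~x~0_{V}~c \equiv h~(x+\wh{1})~0_{V}~c
\end{equation}
For a variable $v$, let
$$v_{0} = v \qquad
  v_{i+1} = \Delta~\ov{\alpha_{i}}~\ov{\alpha'_{i}}~v_{i} \qquad
  d(v) = \Delta~\ov{\delta_{k}}~\ov{\delta'_{k}}~v_{k}~\ov{0}$$
We have $d(0_{V}) \equiv 0$. As $\delta_{i} = \delta'_{i}$ for $i < k$, and
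$\alpha_{k} = \alpha'_{k}$, we also have, in the variables $h$, $v$ and $c$,
\begin{equation}\label{run}
(F'^{\,k+1}~h)~\wh{0}~v~c \equiv h~\wh{k+1}~0_{V}~(c - d(v))
\end{equation}

Suppose $e \in U_{0}$. Then $\delta_{k} = \delta'_{k}$, so $d(v) \equiv 0$. The
term $\lambda h.F'^{\,k+1}~h$ satisfies (\ref{m1}) by $\beta$-conversion,
(\ref{m2}) by (\ref{run}), and (\ref{m3}) by (\ref{idle}).

Suppose $e \in U_{1}$, and let $H$ be a solution modulo $\approx$. Using in
turn (\ref{m1}), (\ref{run}) and (\ref{m3}), we get, in the variables $v$ and
$c$,
\begin{align*}
H~(F'^{\,k+1}~h_{0})~\wh{0}~v~c
 &\approx (F'^{\,k+1}~(H~h_{0}))~\wh{0}~v~c\\
 &\approx H~h_{0}~\wh{k+1}~0_{V}~(c - d(v))\\
 &\approx c - d(v)
\end{align*}
By (\ref{m2}), it follows that $c - d(v) \approx c - d(0_{V}) \approx c$. We
instantiate $c$ by $d(v)$ and obtain $\lambda v.d(v) \approx \lambda v.0$. By
the previous proposition,
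\begin{equation}\label{null}
d(v) \equiv 0
\end{equation}
in the variable $v$. The solution $H$ no longer occurs in this identity.

It remains to choose $v$. Let
$M = \alpha_{0} + \cdots + \alpha_{k-1} + \delta_{k}$, which is positive. Write
$$y(y-1)\cdots(y-M+1) = R(y) - R'(y)$$
where $R$ and $R'$ are polynomials with natural coefficients. For a variable
$\varphi:N \ra G$, take
$$v = \lambda y.\varphi~(R~y) - \varphi~(R'~y) \qquad\qquad
  t = \varphi~\ov{R(M)} - \varphi~\ov{R'(M)}$$
We say that a term $u:V$ {\it starts at} $j$ when, in the variable $\varphi$,
we have $u~\ov{i} \equiv 0$ for all $i < j$ and $u~\ov{j} \equiv t$. The term
$v$ starts at $M$. If $u$ starts at $j$ and $j \geq m > n$, then
$\Delta~\ov{m}~\ov{n}~u$ starts at $j-m$: its value is $0-0$ at each
$i < j-m$, and $t-0$ at $j-m$. Since $\alpha_{i} > \alpha'_{i}$ for $i < k$,
the term $v_{k}$ starts at $\delta_{k}$. Since $\delta_{k} > \delta'_{k}$, one
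more step gives $d(v) \equiv t$.

By (\ref{null}) we have $t \equiv 0$, that is $\ov{R(M)} \approx \ov{R'(M)}$.
But $R(M) - R'(M) = M!$ is positive, against the hypothesis.

\stm{Corollary:} Pattern matching is undecidable in the following calculi.
\begin{itemize}
\item Every calculus in which some type carries operations satisfying the
identities of groups, and has a closed term of infinite order. This includes
every Henkin model over $\mathbb{R}$ or $\mathbb{C}$ that contains the
subtraction.
\item Every extension of system $T$ or of system $F$ in which the numerals $0$
and $1$ are not equivalent, and in which the truncated subtraction satisfies
$x - x \equiv 0$ in the variable $x$.
\end{itemize}

\prf Suppose that a closed term $s:G \ra G$ satisfies
$s^{m}~0 - s^{n}~0 \not\equiv 0$ for all $m > n$. Then the hypothesis of the
theorem holds with $B = G$, as we see by instantiating $\varphi$ by
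$\lambda y.y~s~0$.

In a group, we take the unit for $0$, the operation $xy^{-1}$ for $x-y$, and
the multiplication by an element of infinite order for $s$. In $T$ and $F$, the
truncated subtraction, defined by recursion on its second argument, satisfies
$x - 0 \equiv x$. We take the successor for $s$. No positive numeral is
equivalent to $0$, since applying the sign function would identify $1$ and $0$.

\vspace{8pt}

Without a subtraction we still need fairness, but the four sequences show that
very few functions have to be representable.

\stm{Proposition:} Consider a calculus with types $\Nat$, $B$ and $C$, a closed
term $\underline{n}:\Nat$ for each natural number $n$, and the following closed
terms:
\begin{itemize}
\item $t:\Nat \ra \Nat$ such that, for closed $u$, we have
$t~u \equiv \underline{0}$ if and only if $u \equiv \underline{n}$ for some
$n$,
\item $I:\Nat \ra L$, with $L$ read over $B$, such that
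$I~\underline{n} \equiv \wh{n}$,
\item $z:B$, $s:B \ra B$, $\tau:B \ra C$ and $c_{0},c_{1}:C$ such that
$c_{0} \not\equiv c_{1}$ and $\tau~(s^{n}~z) \equiv c_{\chi(n)}$, where
$\chi:\mathbb{N} \ra \{0,1\}$ is not ultimately periodic.
\end{itemize}
Then pattern matching with two unknowns of type $\Nat$ is undecidable.

\prf Given $e$, consider the equations $t~x = \underline{0}$,
$t~y = \underline{0}$ and
\begin{align*}
\tau~(\delta~(I~x)~s~(\Low~(I~y)~s~z)) &= c_{1}\\
\tau~(\delta'~(I~x)~s~(\Low~(I~y)~s~z)) &= c_{0}
\end{align*}
They have a solution if and only if $\chi(\delta_{n}+j) = 1$ and
$\chi(\delta'_{n}+j) = 0$ for some $n$ and $j$. This forces
$\delta_{n} > \delta'_{n}$, hence $e \in U_{1}$. Conversely, let $e \in U_{1}$
and choose $n$ with $d = \delta_{n} - \delta'_{n} > 0$. If there were no
suitable $j$, we would have $\chi(i+d) \leq \chi(i)$ for all
$i \geq \delta'_{n}$. Then $\chi$ would be ultimately constant on each class
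modulo $d$, hence ultimately periodic. So the problem has a solution exactly
when $e \in U_{1}$, and $U_{1}$ is not recursive.

\section*{Conclusion}

Higher order unification has no counterpart of the real numbers. Whatever types,
constants and equations are added to simply typed $\lambda$-calculus,
unification can become decidable only if every type is absorbing, and then every
function on an inhabited type has a periodic point. In a calculus with a
subtraction, pattern matching can be decidable only if, over every type, two
distinct Church naturals are indistinguishable. The hierarchies of all functions
over finite sets have these properties, and both problems are decidable in them.

We have proved that these conditions are necessary, and do not claim that they
are sufficient. Three questions remain. First, we do not know whether
unification can be decidable in a calculus where all types are absorbing but
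the Church naturals of some type remain distinct. Second, the pure type
$D \ra D$ has order nine when $o$ has order one, and we do not know the least
order at which the inseparability theorem holds. Third, our results on matching
need either a subtraction or fairness. In particular we do not know whether
system $T$ has a consistent extension in which pattern matching is decidable.
In such an extension unification would still be undecidable, and the identity
$x - x = 0$ would fail for the truncated subtraction.

\end{document}
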